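# Derandomizing Submodular Sparsification Costs an Inverse Ackermann Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular sparsification, introduced by Zhou, Ouyang, Chang, Bilmes and Guestrin, shrinks a ground set of size $n$ by sampling edges of its "submodularity graph." If some $K$ elements cover this graph within radius $\epsilon$, the method aims for $O(K\log^2 n)$ elements that cover it within $2\epsilon$. We determine the cost of removing the randomness and the cost of removing the logarithms.

For monotone submodular functions with values in $[0,1]$, the best radius that deterministic algorithms can guarantee for every fixed $K$ with $n^{1+o(1)}$ value queries is $(1+o(1))\,\epsilon\,\alpha(1/\epsilon)$ as $\epsilon\to0$, where $\alpha$ is the inverse Ackermann function. The lower bound allows an output of $n^{0.99}$ elements. The upper bound uses $K$ elements and $O(n)$ queries. For polynomial-time algorithms that return $O(K)$ elements, with $K$ part of the input, the best radius is $\Theta(\sqrt\epsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also find this second threshold exactly, as a function of the asymmetry of the graph.

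## 1 Introduction

Summarizing a large collection of sentences, images or video frames means choosing a few items that represent the rest. The quality of a summary is commonly measured by a submodular function $f:2^V\to\mathbb R_+$, that is, a function whose marginal gains $f(v|S)=f(S+v)-f(S)$ do not increase as $S$ grows. Throughout, $f$ is also monotone, $f(\emptyset)=0$, and $n=|V|$. The greedy algorithm approximates $\max_{|S|\le k}f(S)$ within $1-1/e$ [2], but it revisits the whole ground set at every step.

Zhou et al. [1] proposed to prune $V$ first. They place a weight $w_{uv}$ on each ordered pair, measuring the loss when $u$ is kept in place of $v$, and show that the weights obey a directed triangle inequality. Suppose that some $K$ elements reach all others by edges of weight at most $\epsilon$. Under a hypothesis on the sampling probabilities, their Theorem 2 gives $O(K\log^2n)$ elements that reach all others by edges of weight at most $2\epsilon$. The algorithm is randomized and, for fixed $K$, makes a nearly linear number of queries.

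In a symmetric metric, a deterministic scan achieves radius $2\epsilon$ with $K$ elements and $O(nK)$ queries [5, 6]. We ask how close one can come to this on a submodularity graph.

### 1.1 Main Contribution

For functions with values in $[0,1]$, the answers are as follows.

| Algorithms | Output size | Optimal radius |
|---|---|---|
| Deterministic, $n^{1+o(1)}$ queries, every fixed $K$ | from $K$ to $n^{1-\Omega(1)}$ | $(1+o(1))\,\epsilon\,\alpha(1/\epsilon)$ (Theorems 1, 2) |
| Randomized, time polynomial in $n$ and $K$ | $O(K)$ | $\Theta(\sqrt\epsilon)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 3, 4) |

The first row is the main result. Its lower bound is unconditional and allows queries to arbitrary sets. Thus no nearly linear derandomization preserves the factor 2, or any other constant factor.

Both bounds in that row come from the structure of submodular functions. Every partial order of height $h$ can be encoded in a submodularity graph, using values of Ackermann size in $h$ and independent of $n$ (Lemma 2). Conversely, submodularity forces values of Ackermann size for the order patterns that defeat a deterministic algorithm (Lemma 3). The triangle inequality alone cannot give a radius below order $\sqrt\epsilon$.

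For the second row we obtain an exact threshold. If $|w_{uv}-w_{vu}|\le L\epsilon$ for all pairs, the optimal factor is the number $\tau(L)\ge2$ that solves $\sum_{j\ge2}\max\{\tau-j,0\}=L$. A single sorted scan attains it.

### 1.2 Related Work

Later work on pruning asks that the reduced set contain a good solution. Nath and Kuhnle [3] gave constant-factor guarantees, and Kuhnle [4] showed that $1-1/e$ is optimal for monotone objectives. These results do not address the covering radius. To our knowledge, neither threshold above was known.

Covering a submodularity graph is a special case of asymmetric $k$-center, whose polynomial-time approximability is $\Theta(\log^*n)$ [7, 8]. Theorem 4 follows the layered reduction of Chuzhoy et al. [8], which rests on hypergraph covering hardness [9], and uses Erdős's deletion method [10]. Our additions are the realization by a submodular function of the least possible asymmetry and the matching algorithm. Distances whose asymmetry comes from a potential are known as weighted quasi-metrics [11].

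Adversaries that close off heavily queried points appear in deterministic lower bounds for imprecise comparisons [12], metric 1-median [13] and dynamic $k$-center [14]. Ours is of this kind.

Algorithm 1 is the semi-ladder algorithm of Fabiański, Pilipczuk, Siebertz and Toruńczyk [15], with a relaxed stopping radius as in [16], and with one change: failed solutions also become constraints. The analyses in [15, 16] exclude long two-row ladders. Such ladders do occur here, so we work with ladders of many rows. The induction for Lemma 3 resembles the hydra game [17], and its averaging step resembles the conditioning argument of [18].

## 2 Structure of the Submodularity Graph

We write $x_+=\max\{x,0\}$. The *global gain* of $u$ is $g(u)=f(u|V-u)$, and its *potential* is $\phi(u)=f(u)+g(u)$.

**Definition 1** ([1]). The submodularity graph has weights $w_{uv}=f(v|u)-g(u)$ for $u\ne v$. We set $w_{vv}=0$ and $w_{Uv}=\min_{u\in U}w_{uv}$.

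**Lemma 1.** For all $u,v,x\in V$, we have $w_{vx}\le w_{vu}+w_{ux}$ and $w_{vu}-w_{uv}=\phi(u)-\phi(v)$.

*Proof.* For distinct elements the inequality is Lemma 3 of [1]. It follows from $f(x|v)\le f(u|v)+f(x|u)-f(u|v+x)$ and $f(u|v+x)\ge g(u)$. For $v=x\ne u$, use $f(u|v)\ge g(u)$ and $f(v|u)\ge g(v)$. The other cases are trivial. The identity follows from $f(u|v)-f(v|u)=f(u)-f(v)$. ∎

**Definition 2.** The *radius* of $U\subseteq V$ is $\max_v w_{Uv}$. The function $f$ is *$(K,\epsilon)$-reducible* if some set of at most $K$ elements has radius at most $\epsilon$. Its *spread* is $\max\phi-\min\phi$.

Such a set plays the role of $V^*$ in [1]. In all our hard instances the global gains vanish. In that case $w_{uv}=\max_S[f(S+v)-f(S+u)]$. So $U$ has radius at most $\delta$ exactly when every element has a substitute in $U$ that loses at most $\delta$ in every context.

Define the Ackermann hierarchy and its inverse by
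$$A_1(t)=t+1,\qquad A_{j+1}(t)=A_j^{(t)}(t),\qquad \alpha(x)=\min\{j\ge1:A_j(2)\ge x\},$$
where the superscript denotes iteration. Thus $A_2(t)=2t$ and $A_3(t)=t2^t$. Also $A_{j+1}(2)=A_j(A_j(2))$ and $A_j(2)\ge2^j$.

We first encode partial orders. A *leveled poset* is a finite poset with a map $\ell$ to the nonnegative integers such that $x\prec y$ implies $\ell(x)<\ell(y)$. For a set function $D$, write $\partial_xD(S)=D(S)-D(S+x)$.

**Lemma 2.** For integers $j\ge0$ and $s\ge2$ there is an integer $M=M_j(s)$, with $2s\le M\le A_{j+4}(2s)/8$, such that every leveled poset $P$ with levels in $\{0,\dots,j\}$ has a non-increasing supermodular function $D:2^P\to[0,M]$ with these properties.

- (a) $D(S)$ depends only on $j$, $s$ and the leveled poset induced on $S$. It vanishes when $|S|\ge M$.
- (b) If $x$ lies below an element of $S$, then $\partial_xD(S)\le1$.
- (c) If $|S|<s$, $x\notin S$, and $x$ lies below no element of $S$, then $\partial_xD(S)\ge s$.

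The function $D(\emptyset)-D$ is then monotone and submodular. Proofs omitted from the main text are in the Appendix.

For the converse, consider an array of elements with rows $0,\dots,h+1$ and many columns. A word $j_1\cdots j_p$ stands for a set with one element in each of $p$ increasing columns, the $i$-th taken from row $j_i$. The next definition describes arrays in which the value of this set does not depend on the columns chosen.

**Definition 3.** An *$h$-ladder with gap $\sigma$* is a function $F$ on words over $\{0,\dots,h+1\}$ such that:

1. for each word, the values of $F$ on its subsequences form a normalized monotone submodular function of the set of positions;
2. $F\big(j\,(j+1)\big)-F(j+1)\le1$ for $0\le j\le h$;
3. $F\big((h+1)\,0\big)-F(h+1)\ge\sigma$.

So each element is close to the earlier elements of the row below it, while the top row is far from later elements of the bottom row.

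**Lemma 3.** For $h\ge1$ there is an integer $t_h\ge6$, with $t_h=O(\log(h+1))$, such that for all integers $t\ge t_h$, every $h$-ladder with gap $h+3t+7$ has $F(1)\ge2^{A_h(t)}$.

Graphs of large girth can be encoded with much smaller values. Let $\psi(x)=\sum_{j\ge2}(x-j)_+$, and let $\tau:[0,\infty)\to[2,\infty)$ be its inverse. Then $\tau(0)=2$, $\tau(1)=3$, $\tau(3)=4$, and $\sqrt{2L}+1\le\tau(L)\le\sqrt{2L}+2$.

A *layered graph* has levels $V_0,\dots,V_h$ and edges only between consecutive levels. The upper end of an edge is a *parent* of the lower end. A vertex *reaches* itself and all vertices on descending paths from it.

**Lemma 4.** Fix a rational $L\ge0$, and let $\rho=\tau(L)$, $h=\lceil\rho\rceil$ and $\Lambda=2(L+\rho)$. Every layered graph with more than $\Lambda+1$ vertices and girth greater than $2\Lambda$ has a polynomial-time computable monotone submodular $f:2^V\to[0,\Lambda]$, with zero global gains and spread at most $L$, such that:

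- $w_{uv}\le1$ whenever $u$ is a parent of $v$;
- if $z\in V_0$ and $w_{uz}<\rho$, then $u\notin V_h$ and $u$ reaches $z$.

## 3 Limits of Submodular Sparsification

Algorithms are given $K$ and $\epsilon$ and may query $f$ on any set.

### 3.1 Pruning against an Adversary

Place one element, the *root*, at level $h$. Divide the other $n-1$ elements as evenly as possible among levels $0,\dots,h-1$. The levels are known to the algorithm, and the order is hidden.

**Lemma 5.** Fix $h\ge2$ and $\beta\in(0,1)$. Suppose a deterministic algorithm asks $O(n^{1+\beta2^{-h}})$ questions "is $v\prec u$?" and returns a set $V'$ with $|V'|\le n^{1-\beta}$. For large $n$ there is a leveled poset, with the root above all other elements, on which:

1. each level $j\ge1$ has an element $c_j$ above all of level $j-1$;
2. some $z$ at level $0$ satisfies $z\not\preceq u$ for every non-root $u\in V'$.

Combining this with Lemma 2 gives the lower bound.

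**Theorem 1.** Fix $\beta\in(0,1)$ and $\epsilon>0$ with $h:=\alpha(1/\epsilon)-6\ge2$. For all large $n$, every deterministic algorithm that makes at most $n^{1+\beta2^{-h}}$ value queries and returns at most $n^{1-\beta}$ elements has output radius greater than
$$\big(\alpha(1/\epsilon)-7\big)\,\epsilon$$
on some $(h,\epsilon)$-reducible $f:2^V\to[0,1]$ with zero global gains.

*Proof.* Given a poset on the levels above, take $D$ and $M$ from Lemma 2 with $j=h$ and $s=h^2$. For nonempty $S$ put
$$f(S)=\frac{\epsilon}{h+1}\Big(D(\emptyset)-D(S)+h\max_{v\in S}\big(h-\ell(v)\big)\Big).$$
This function is monotone and submodular, and its global gains vanish for large $n$. Moreover $f\le\epsilon M<1$, since
$$M\le A_{h+4}(2h^2)\le A_{h+4}(A_{h+4}(2))=A_{h+5}(2)<1/\epsilon .$$

By (a), a value query can be answered with at most $M^2$ comparisons. So we may choose the poset by Lemma 5. By (b), the set $\{c_1,\dots,c_h\}$ has radius at most $\epsilon$. Every $u\in V'$ has $f(z|u)\ge\epsilon h^2/(h+1)>(h-1)\epsilon$. For the root this follows from the last term of $f$, and for the other elements it follows from (c). ∎

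### 3.2 Deterministic Pruning

The matching algorithm remembers each failed solution, together with an element on which it failed.

> **Algorithm 1** (input $f,K,\epsilon,\rho$)
> 1. Set $W\leftarrow\emptyset$.
> 2. Find a $K$-tuple $U$ of elements of $V$, repetitions allowed, with $w_{Uv}\le\epsilon$ for all $v\in W$.
> 3. If $U$ has radius at most $\rho\epsilon$, return $U$.
> 4. Choose $z$ with $w_{Uz}>\rho\epsilon$, set $W\leftarrow W\cup U\cup\{z\}$, and go to step 2.

Step 2 is feasible whenever $f$ is $(K,\epsilon)$-reducible. Each round makes $O(Kn)$ new queries, for the edges incident to $U+z$. To carry out step 2, group the elements by the subset of $W$ they cover and search over the groups.

**Theorem 2.** Let $h=\alpha(1/\epsilon)$ and $\rho=h+3t_h+8=h+O(\log(h+1))$. Suppose $f$ is $(K,\epsilon)$-reducible, $\max_vf(v)\le1$, and $\sum_vg(v)\le1$. Then Algorithm 1 stops within a number of rounds depending only on $K$ and $\epsilon$. It returns at most $K$ elements of radius at most $\rho\epsilon$, using $O_{K,\epsilon}(n)$ queries and time.

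Both normalization conditions hold when $f(V)\le1$, because $\sum_vg(v)\le f(V)$. The proof extracts an $h$-ladder from arbitrarily long runs and applies Lemma 3.

### 3.3 Pruning in Polynomial Time

Zhou et al. suggest favoring elements of large potential when sampling. Sorting by potential, with a growing threshold, is optimal.

> **Algorithm 2** (input $f,\epsilon$)
> 1. Set $U\leftarrow\emptyset$ and $\delta(v)\leftarrow(\max\phi-\phi(v))/\epsilon$.
> 2. Scan $V$ in order of non-decreasing $\delta$. Add $v$ to $U$ if $U=\emptyset$ or $w_{Uv}>\tau(\delta(v))\,\epsilon$.
> 3. Return $U$.

**Theorem 3.** If $f$ is $(K,\epsilon)$-reducible with spread at most $L\epsilon$, then Algorithm 2 returns at most $K$ elements of radius at most $\tau(L)\epsilon$, using $O(nK)$ queries.

*Proof.* Scale so that $\epsilon=1$. The radius bound is immediate. It suffices to show that no $c$ has $w_{cu},w_{cv}\le1$ for two kept elements $u,v$. Suppose one does, with $u$ scanned before $v$, and let $x=\tau(\delta(v))\ge2$. By Lemma 1,
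$$x<w_{uv}\le w_{uc}+w_{cv}\le2+\delta(u)-\delta(c)\le2+\psi(x)-\delta(c).$$
Hence $\delta(c)<\psi(x)-(x-2)=\psi(x-1)$. So $c$ was scanned before $v$, and $\tau(\delta(c))<x-1$. When $v$ was scanned we therefore had $w_{Uv}\le w_{Uc}+1<x$, a contradiction. ∎

**Theorem 4.** Fix a rational $L\ge0$ and an integer $C\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$, at most $CK$ elements of radius less than $\tau(L)\epsilon$ for every $(K,\epsilon)$-reducible $f$ of spread at most $L\epsilon$. This holds even when the global gains vanish and $f(V)\le2(L+\tau(L))\epsilon$.

A function with values in $[0,1]$ has spread at most 2, so Theorem 3 gives radius $2\sqrt\epsilon+2\epsilon$. Theorem 4, with the largest integer $L$ such that $2(L+\tau(L))\le1/\epsilon$, gives the lower bound $(1-o(1))\sqrt\epsilon$.

**Remarks:** Theorem 1 separates deterministic from randomized algorithms even without the sampling hypothesis of [1], by the standard sampling method for set cover. Sample $O(K\log n)$ uncovered elements, keep the element of $V$ that covers the most of them within $\epsilon$, and repeat. By Chernoff bounds, with high probability each round covers at least a $1/(4K)$ fraction of what remains. This gives $O(K\log n)$ elements of radius $\epsilon$ with $O(K^2n\log^2n)$ queries.

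Theorem 2 cannot be derived from Lemma 1 alone. On the posets of Lemma 5, let $d_{uv}=|\ell(u)-\ell(v)|$ for comparable or equal elements and $d_{uv}=h$ otherwise. Put $w_{uv}=d_{uv}+h(\ell(v)-\ell(u))_+$. These weights satisfy Lemma 1 with potential $h\ell$. Indeed, $d$ obeys the triangle inequality when the middle element's level lies between the other two, and otherwise the second term has slack at least $h$. Lemma 5 forces radius $h$ where radius 1 is possible. After scaling the weights into $[0,1]$, this is a lower bound of order $\sqrt\epsilon$.

Our lower bounds concern the radius, which is the quantity controlled in [1]. A set of large radius may still contain a good solution to one particular maximization problem. Theorems 1 and 2 are asymptotic, and the round bound in Theorem 2 comes from Ramsey's theorem. By Theorem 4, its running time cannot be made polynomial in $K$ for small $\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

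## 4 Appendix

### 4.1 Proof of Lemma 2

We use induction on $j$. For $j=0$ the poset is an antichain, and $D(S)=s(s-|S|)_+$ works with $M_0(s)=s^2$.

**Construction.** Let $j\ge1$. Call the elements at level $j$ *top* and the others *low*. Set $r_{s-1}=8^s$, and for $b=s-1,\dots,0$ set
$$N_b=M_{j-1}(r_b),\qquad r_{b-1}=4N_b .$$
Both sequences grow as $b$ decreases, and $N_b\ge2r_b$. Let $M_j(s)=r_{-1}=4N_0$. Let $G_b$ be the function given by induction on the low elements, with parameter $r_b$.

Write $S=B\cup T$, with $B$ top and $T$ low. Let $b=|B|$, and let ${\downarrow}B$ be the set of elements below some element of $B$. Put $H_B=0$ if $b\ge s$, and otherwise
$$H_B(T)=G_b(T\setminus{\downarrow}B)\Big(1-\frac{|T\cap{\downarrow}B|}{N_b}\Big)_++(r_b-|T|)_+ .$$
Define $D(S)=2^{-b-1}H_B(T)$.

**Adding low elements.** Let $b<s$. The first term of $H_B$ is a product of nonnegative, non-increasing supermodular functions on disjoint sets of elements. Hence $H_B$ is non-increasing and supermodular. It is at most $2N_b$ and vanishes when $|T|\ge2N_b$. Property (a) and the bound $D\le M_j(s)$ follow.

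For a low element $x\notin T$ we have three estimates.

- (i) If $x$ lies below an element of $S$, then $\partial_xH_B(T)\le2$. Indeed, if $x\in{\downarrow}B$, the first term drops by at most $\max G_b/N_b\le1$. Otherwise $x\prec y$ for some $y\in T$, and $y\notin{\downarrow}B$ by transitivity, so (b) applies to $G_b$. The second term drops by at most 1.
- (ii) If $|T|<r_b$, then $\partial_xH_B(T)\ge1$, from the second term.
- (iii) If $|T|<r_b$ and $x$ lies below no element of $S$, then $\partial_xH_B(T)\ge r_b(1-r_b/N_b)\ge r_b/2$, by (c) for $G_b$.

Estimate (i) gives (b).

**Adding top elements.** For top $u\notin S$ and low $x\notin S$, we claim that
$$D(S+u)\le\tfrac12D(S),\qquad \partial_xD(S+u)\le\partial_xD(S).\tag{1}$$
If $b+1\ge s$ or $|T|\ge2N_{b+1}$, both left sides vanish. Otherwise $|T|<2N_{b+1}=r_b/2$. Then $H_B(T)\ge r_b/2\ge\max H_{B+u}$, which proves the first inequality.

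If $x$ lies below an element of $S$, then (i) and (ii) give $\frac12\partial_xH_{B+u}(T)\le1\le\partial_xH_B(T)$. If not, (iii) gives $\partial_xH_B(T)\ge r_b/2\ge\max H_{B+u}$. This proves the second inequality.

By (1), $D$ is non-increasing. It remains to check $D(S+x)+D(S+y)\le D(S)+D(S+x+y)$ for distinct $x,y\notin S$. For two low elements this is supermodularity of $H_B$. For one low and one top element it is the second inequality of (1). For two top elements it follows from the first.

For (c), let $|S|<s$. If $x$ is low, (iii) gives $\partial_xD(S)\ge2^{-s-1}8^s\ge s$. If $x$ is top, (1) gives $\partial_xD(S)\ge D(S)/2\ge2^{-s-1}(8^s-s)\ge s$.

**Growth.** Clearly $8M_0(s)\le A_4(2s)$. For $j\ge1$ let $A=A_{j+3}$. By induction $2r_{b-1}\le A(2r_b)$. Also $A(2s)\ge2\cdot8^s$, and $A(y)\ge4y$ for $y\ge2$. Therefore
$$8M_j(s)\le4A^{(s)}(2\cdot8^s)\le A^{(s+2)}(2s)\le A_{j+4}(2s).\qquad∎$$

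### 4.2 Proof of Lemma 3

Powers of letters denote repetition. For words $X,Y,Z$, write $[X\underline YZ]=F(XYZ)-F(XZ)$. This marginal is nonnegative, and it does not increase when letters are inserted into $X$ or $Z$. We also use the following property of monotone submodular functions:
$$f(T\mid S\cup Y)\ge f(T\mid S)-f(Y\mid S).\tag{2}$$

For a word $C$ and an integer $t\ge0$, put $q=2^t$ and
$$m_t(C)=\frac{[C\,0^q\,\underline{0^q}]}{q},\qquad e_t(C)=\frac{[C\,\underline{0^{2q}}\,1\,0^q]}{2q}.$$
Neither increases when letters are inserted into $C$. By condition 2 of Definition 3, $0\le e_t(C)\le1$. We will show that $m_t(\emptyset)\ge2$ for a very large $t$.

**Step 1: removing a letter 1 doubles $q$.** We claim that
$$m_{t+1}(C)-2e_{t+1}(C)\ge m_t(C1)-2e_t(C).\tag{3}$$
Expanding $F(C0^{2q}10^{2q})-F(C10^q)$ in two orders gives
$$[C10^q\underline{0^q}]+[C\underline{0^{2q}}10^{2q}]=[C\underline{0^{2q}}10^q]+[C0^{2q}10^q\underline{0^q}].$$
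The first term on the left is $q\,m_t(C1)$, and the first on the right is $2q\,e_t(C)$. By submodularity, the other two satisfy
$$[C\underline{0^{2q}}10^{2q}]\ge\tfrac12[C\underline{0^{4q}}10^{2q}]=2q\,e_{t+1}(C),$$
$$[C0^{2q}10^q\underline{0^q}]\le[C0^{3q}\underline{0^q}]\le\tfrac12[C0^{2q}\underline{0^{2q}}]=q\,m_{t+1}(C).$$
Dividing by $q$ gives (3).

**Step 2: removing a letter $j$ advances $t$ to $A_j(t)$.** Define
$$B(t)=2^{\lfloor t/2\rfloor},\qquad \eta(t)=\frac{2t}{B(t)}+\frac{2B(t)}{2^t}.$$
Let $\Pi_1(t)$ be the empty word, and let $\Pi_{j+1}(t)=j^{B(t)}\,\Pi_j(t)$. We claim that for $1\le j\le h$, $t\ge6$, $t'=A_j(t)$ and every word $C$,
$$m_{t'}(C)-2e_{t'}\big(C\,\Pi_j(t')\big)\ \ge\ m_t(Cj)-2e_t\big(C\,\Pi_j(t)\big)-(j-1)\sum_{y=t}^{t'-1}\eta(y).\tag{4}$$

For $j=1$ this is (3). Assume it for some $j<h$. Put $p_0=t$ and $p_{i+1}=A_j(p_i)$, so that $t':=p_t=A_{j+1}(t)\ge2t$. Write $B=B(t)$, and note that $B\ge t$. Define
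$$E_i(b)=e_{p_i}\big(C\,j^b\,\Pi_j(p_i)\big),\qquad a_i(b)=m_{p_i}(C\,j^b)-2E_i(b).$$
Applying (4) to the word $Cj^{b-1}$ at time $p_i$ gives
$$a_{i+1}(b-1)\ge a_i(b)-2\big(E_i(b-1)-E_i(b)\big)-(j-1)\sum_{y=p_i}^{p_{i+1}-1}\eta(y).$$

Let $\bar a_i$ be the average of $a_i(b)$ over $B-i<b\le2B-i$. The differences $E_i(b-1)-E_i(b)$ telescope over this range, so their average is at most $1/B$. Summing over $0\le i<t$ gives
$$\bar a_t\ge\bar a_0-\frac{2t}B-(j-1)\sum_{y=t}^{t'-1}\eta(y).\tag{5}$$

We now bound the two ends. For $B<b\le2B$, condition 2 and (2) give
$$m_t(Cj^b)\ge m_t\big(Cj^b(j+1)\big)\ge m_t\big(C(j+1)\big)-2B/2^t .$$
Also $E_0(b)\le e_t(C\,\Pi_{j+1}(t))$, since $b\ge B$. Hence
$$\bar a_0\ge m_t\big(C(j+1)\big)-2e_t\big(C\,\Pi_{j+1}(t)\big)-2B/2^t .$$
At the other end we have $b\le2B\le B(t')$, so
$$\bar a_t\le m_{t'}(C)-2e_{t'}\big(C\,\Pi_{j+1}(t')\big).$$
Substituting these into (5) proves (4) for $j+1$, because the new error is $\eta(t)$.

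**Step 3: conclusion.** Let $t_h$ be the least integer $t\ge6$ with $h\sum_{y\ge t}\eta(y)\le1$. Since $\eta$ decays exponentially, $t_h=O(\log(h+1))$. Let $t\ge t_h$ and $\sigma=h+3t+7$.

Consider the word $Y=h\,1^t\,0\,1\,2\cdots h$, of length $h+t+2$. In $Y(h+1)$, every letter $j$ of $Y$ has a letter $j+1$ somewhere to its right. Adding the letters from right to left gives $[\underline Y(h+1)]\le h+t+2$. By (2) and condition 3,
$$m_0(h1^t)=[h1^t0\,\underline0]\ge[Y(h+1)\underline0]\ge\sigma-h-t-2 .$$
Each of $t$ applications of (3) loses at most 2, so $m_t(h)\ge\sigma-h-3t-2=5$.

Now (4), with $j=h$ and $C$ empty, gives $m_{t'}(\emptyset)\ge5-2-1=2$ for $t'=A_h(t)$. With $q=2^{t'}$,
$$2q\le[0^q\underline{0^q}]\le F(0^q)\le F(0^q1)\le F(1)+q .$$
Thus $F(1)\ge q$. ∎

### 4.3 Proof of Lemma 4

Put $\Delta_j=(\rho-2-j)_+$, $\varphi_0=L+\rho$ and $\varphi_{j+1}=\varphi_j+\Delta_j$. Then $\varphi_h-\varphi_0=\psi(\rho)=L$ and $\Lambda=2\varphi_0=\varphi_h+\rho$.

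Give each vertex at level $j$ cost $\varphi_j$, and each edge between levels $j$ and $j+1$ cost $1-\varphi_j$. Let $c(T)$ be the total cost of a subtree $T$. Rooting $T$ at any vertex $u$ shows that $c(T)$ equals $\varphi_{\ell(u)}$, plus 1 for each downward edge, plus $1+\Delta_j$ for each upward edge from level $j$. In particular, $c(T)$ is at least the number of vertices of $T$.

For nonempty $S$ define
$$f(S)=\min\Big\{\Lambda,\ \min_{T\supseteq S}c(T)\Big\}.$$
This function is monotone. Only trees with fewer than $\Lambda$ vertices matter, so it is computable in polynomial time and its global gains vanish. Also $f(v)=\varphi_{\ell(v)}$, so the spread is at most $L$.

We check $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for nonempty $X,Y$. If they are disjoint, the left side is at least $2\varphi_0=\Lambda$. If one of them has value $\Lambda$, use monotonicity. Otherwise their optimal trees $T_X,T_Y$ meet and have fewer than $2\Lambda$ vertices together. By the girth bound $T_X\cup T_Y$ is a tree, and hence so is $T_X\cap T_Y$. The inequality follows from $c(T_X\cup T_Y)+c(T_X\cap T_Y)=c(T_X)+c(T_Y)$.

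A single edge gives $w_{uv}\le1$ when $u$ is a parent of $v$. Now let $z\in V_0$ and $w_{uz}<\rho$. Since $\Lambda-f(u)\ge\rho$, some path from $u$ to $z$ has steps costing less than $\rho$ in total. An upward step from level $j$ would force a cost of at least $(1+\Delta_j)+(j+1)\ge\rho$. So the path descends, and $\ell(u)<\rho\le h$. ∎

### 4.4 Proof of Lemma 5

Questions involving the root, or with $\ell(u)\le\ell(v)$, have fixed answers. We ignore them and omit the root. Let $Q$ be the question budget, $m=\lfloor(n-1)/h\rfloor$, and $R=\lceil2Q/m\rceil=O(n^{\beta2^{-h}})$. Set $N_{h-1}=1$, and for $i=h-2,\dots,0$ set
$$d_i=RN_{i+1},\qquad N_i=N_{i+1}(1+d_i).$$
Since $2RN_i\le(2RN_{i+1})^2$, we have $N_0\le(2R)^{2^{h-1}}=O(n^{\beta/2})$.

The adversary maintains a digraph whose arcs go from higher to lower levels. The order is reachability. The operation $\mathrm{Freeze}(u,i)$ takes every vertex of level greater than $i$ reachable from $u$, including $u$, and marks it *$k$-frozen* for all $k\ge i$. A question "is $v\prec u$?" with $\ell(v)=i$ is handled as follows.

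- If $u$ is $i$-frozen, answer according to current reachability.
- Otherwise add the arc $u\to v$ and answer yes. If $u$ now has $d_i$ arcs into level $i$, perform $\mathrm{Freeze}(u,i)$.

**Consistency.** We claim that if $u$ is $i$-frozen, then every vertex of level greater than $i$ that it reaches is $i$-frozen, and the set of vertices of level at least $i$ that it reaches never changes. Freezing preserves the first property. A new arc $x\to y$ could enlarge the set only if $u$ reaches $x$ and $\ell(y)\ge i$. But then $x$ is $i$-frozen, hence $\ell(y)$-frozen, and the arc is not added. So all answers remain correct.

**Counting.** Each vertex has at most $d_i$ arcs into level $i$. By downward induction on $i$, it reaches at most $N_i$ vertices of level at least $i$. Thus $\mathrm{Freeze}(u,i)$ marks at most $N_{i+1}=d_i/R$ vertices. Charge these to the $d_i$ questions that triggered it. No question is charged twice, so at most $Q/R\le m/2$ vertices are marked during the run.

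When the algorithm stops, perform $\mathrm{Freeze}(u,0)$ for every non-root $u\in V'$. These vertices reach at most $|V'|N_0=o(m)$ vertices in total. So some $z$ at level 0 is reached by none of them, and each level $1\le j<h$ still has an unmarked vertex $c_j$.

Add arcs from $c_j$ to all of level $j-1$. Since $c_j$ is unmarked, the consistency argument applies to these arcs too. The answers remain correct and $z$ remains unreached. Take $c_h$ to be the root. ∎

### 4.5 Proof of Theorem 2

Write $w(u,v)$ for $w_{uv}$. Fix $K$ and $\epsilon$, and suppose that admissible functions produce arbitrarily many failed rounds. We construct an $h$-ladder with gap $\rho-1$ and $F(1)\le1/\epsilon$. This contradicts Lemma 3, since $2^{A_h(t_h)}>A_h(2)\ge1/\epsilon$.

**Extracting an array.** Let $(u_i^1,\dots,u_i^K)$ be the tuple in failed round $i$, and let $u_i^0$ be the element $z$ chosen in that round. For $i<k$, step 2 provides a map $\pi:\{0,\dots,K\}\to\{1,\dots,K\}$ with $w(u_k^{\pi(a)},u_i^a)\le\epsilon$ for all $a$. Color the pair $\{i,k\}$ by such a map.

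By Ramsey's theorem, for every $N$ some run has $N$ rounds whose pairs all receive the same map $\pi$. Renumber these rounds $1,\dots,N$, and put $x_{j,i}=u_i^{\pi^j(0)}$. For all $j\ge0$ and $i<k$,
$$w(x_{j+1,k},x_{j,i})\le\epsilon,\qquad w(x_{j,i},x_{0,k})>(\rho-1)\epsilon .\tag{6}$$
The second inequality follows from the first, Lemma 1, and $w(x_{j+1,k},x_{0,k})>\rho\epsilon$. Keep only rows $0,\dots,h+1$.

**Removing global gains.** Suppose $x_{j,i}=x_{j,k}$ with $k>i+j$. The path $x_{j,k},x_{j-1,k-1},\dots,x_{0,k-j}$ then gives $w(x_{j,i},x_{0,k-j})\le j\epsilon\le(\rho-1)\epsilon$, contrary to (6). So each element occurs at most $h+2$ times in each row, and the global gains in the array sum to at most $(h+2)^2$.

Keep at least $N/2$ columns in which every global gain is at most $2(h+2)^2/N$. For kept columns $i<k$, as $N\to\infty$,
$$f(x_{j,i}\mid x_{j+1,k})\le\epsilon+o(1)\quad(j\le h),\qquad f(x_{0,k}\mid x_{h+1,i})>(\rho-1)\epsilon .\tag{7}$$

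**Passing to a limit.** Fix $r$. Color each set of kept columns $i_1<\dots<i_r$ by the list of values
$$f(\{x_{j_1,i_1},\dots,x_{j_p,i_p}\})/\epsilon,$$
rounded down to multiples of $1/r$, over all words $j_1\cdots j_p$ with $p\le r$. These values lie in $[0,p/\epsilon]$, so the number of colors is independent of $N$.

For $N$ large in terms of $r$, Ramsey's theorem gives $2r$ columns whose $r$-subsets all have the same color. Any subset of the first $r$ of these columns is an initial segment of such an $r$-subset. So on the first $r$ columns each word $\omega$ of length at most $r$ has a value $F_r(\omega)$, correct to within $1/r$, that does not depend on the columns used.

Pass to a subsequence along which $F_r(\omega)$ converges for every word $\omega$. The limit $F$ inherits condition 1 of Definition 3 from $f$, since repeated elements do not affect monotonicity or submodularity. Conditions 2 and 3 follow from (7), with gap $\rho-1=h+3t_h+7$. Finally, $F(1)\le1/\epsilon$. ∎

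### 4.6 Proof of Theorem 4

We use the following form of Label Cover hardness, obtained by parallel repetition [19] of 3SAT-5 [20]. For every $\delta>0$, 3SAT reduces in polynomial time to projection constraints $\pi_{xy}:\Sigma\to\Sigma'$ on a biregular bipartite graph with sides $X,Y$. The degrees and alphabets are bounded in terms of $\delta$. In the YES case some labeling satisfies all constraints. In the NO case every labeling satisfies at most a $\delta$ fraction.

**Step 1: a covering gap.** The following type of gap is known [8, 9]; we prove the form we need. For every $\eta\in(0,1)$ there are $d$ and $\theta>0$ such that 3SAT reduces to hypergraphs, with edges of size at most $d$ and repetitions allowed, satisfying:

- YES: some set of at most an $\eta$ fraction of the vertices meets every edge;
- NO: every set of at least an $\eta$ fraction of the vertices contains at least a $\theta$ fraction of the edges.

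Let $k=\lceil1/\eta\rceil$. The vertices are the pairs $(x,a)\in X\times[k]^\Sigma$. A label $\lambda$ of $x$ *selects* the vertices $(x,a)$ with $a_\lambda=1$. Call a labeling of the neighborhood $N(y)$ *consistent* if all its projections to $y$ agree. For each $y\in Y$, take as edges all subsets of $N(y)\times[k]^\Sigma$ that contain a selected vertex under every consistent labeling. Put $d=|N(y)|k^{|\Sigma|}$.

In the YES case, a satisfying labeling selects a $1/k$ fraction of the vertices, and these meet every edge.

In the NO case, let $I$ have density at least $\eta$. Let $Z_x$ be the set of labels of $x$ that select no vertex of $I$. For at least an $\eta/2$ fraction of the $x$, the set $I$ has density at least $\eta/2$ in $\{x\}\times[k]^\Sigma$. For these $x$ we have $(1-1/k)^{|Z_x|}\ge\eta/2$, so $|Z_x|\le k\ln(2/\eta)$.

If $I$ contains no edge of $y$, some consistent labeling of $N(y)$ uses only labels from the sets $Z_x$. Give $y$ its common projection. Label each $x$ uniformly from $Z_x$ when that set is nonempty, and assign all other labels arbitrarily.

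Suppose fewer than an $\eta/4$ fraction of the $y$ have an edge inside $I$. By biregularity, this labeling then satisfies an expected fraction at least $\eta/(4k\ln(2/\eta))$ of the constraints, which is impossible for small $\delta$. Each $y$ has at most $2^d$ edges, so $\theta=\eta2^{-d}/4$ works.

**Step 2: layering.** Take $\rho,h,\Lambda$ from Lemma 4, and let $\kappa=1/(2C(h+1))$. For a parameter $N$, put
$$|V_h|=\kappa N,\qquad |V_{h-1}|=N,\qquad K=(h+1)\kappa N,\qquad p_{h-1}=1.$$
Thus $CK=N/2$. Each vertex of $V_{h-1}$ picks a uniformly random parent in $V_h$. For $j=h-1,\dots,1$, do the following.

1. Put $\eta_j=\min\{p_j/4,\ \kappa N/|V_j|\}$. Let $H_j,d_j,\theta_j$ be given by Step 1 for $\eta_j$.
2. Divide $V_j$ into equal *clouds*, one for each vertex of $H_j$.
3. Put $p_{j-1}=\theta_j\eta_j^{d_j}/2$ and $|V_{j-1}|=\lceil8/p_{j-1}\rceil\,|V_j|$.
4. Let each vertex of $V_{j-1}$ independently pick a uniform edge of $H_j$, and then an independent uniform parent in the cloud of each vertex of that edge.

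All ratios $|V_j|/N$ and all $\eta_j,p_j$ are constants, and $p_j|V_j|\ge N$.

Let $\mu$ be the maximum of $1/\kappa$ and the numbers of vertices of the $H_j$. Any specified $r$ edges are all present with probability at most $(\mu/N)^r$. So the expected number of cycles of length at most $2\Lambda$ is polynomial in $\mu$, with a bound independent of $N$.

Choose $N$ polynomially large and divisible as required. With probability at least $0.99$ there are at most $\kappa N$ such cycles. Delete an edge from each of them, and let $f$ be the function of Lemma 4 for the resulting graph.

**Step 3: the YES case.** Take $V_h$, the clouds of the hitting set of each $H_j$, and the lower ends of the deleted edges. These are at most $K$ vertices, and they include every vertex or one of its parents. So $f$ is $(K,1)$-reducible.

**Step 4: the NO case.** Deleting edges only reduces reachability, so we argue before the deletions. Fix $1\le j<h$ and a set $J\subseteq V_j$ of density at least $2\eta_j$. It has density at least $\eta_j$ in at least an $\eta_j$ fraction of the clouds. Hence each vertex of $V_{j-1}$ has all its parents in $J$ with probability at least $\theta_j\eta_j^{d_j}=2p_{j-1}$.

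By a Chernoff bound, at least $p_{j-1}|V_{j-1}|$ vertices have this property, except with probability $e^{-p_{j-1}|V_{j-1}|/4}\le e^{-2|V_j|}$. By a union bound, this holds for all $j$ and $J$ with probability at least $0.99$.

Let $U$ be any set of at most $N/2$ vertices outside $V_h$. We show by downward induction that at least $p_j|V_j|/2$ vertices of $V_j$ are not reached from $U$. This is clear for $j=h-1$. If it holds for $j$, the unreached set has density at least $2\eta_j$. So at least $p_{j-1}|V_{j-1}|\ge N$ vertices of $V_{j-1}$ have only unreached parents, and at most half of them lie in $U$.

Thus some vertex of $V_0$ is unreached. By Lemma 4, every set of at most $CK$ elements has radius at least $\rho$.

We can therefore decide 3SAT with bounded error by running the supposed algorithm on $\epsilon f$ for its polynomial time bound, and checking the size and radius of its output. ∎
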